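\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Strategy Sets on which Separately Mid-point Continuous Generalized Games Have Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine the closed convex strategy sets in Banach spaces on which upper and lower mid-point continuity of convex preferences guarantee an equilibrium of a generalized game. They are exactly the sets which are polyhedral at every non-extreme point. Among sets with non-empty relative interior, the same condition decides whether the Arrow--Debreu theorem holds for upper semi-continuous concave payoffs which are only separately continuous. We also determine the smaller class of sets on which upper and lower mid-point continuity imply mid-point continuity. Finally, we construct a compact set which violates our condition, although all games on it whose preferences have open sections admit equilibria.
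\end{abstract}

\section{Introduction}\label{intro}
Games in which the options of each player depend on the choices of the others go back to Arrow--Debreu \cite{debreu}. Let $\Lambda=\{1,\dots,N\}$ be the set of players. Player $\nu$ chooses $x_\nu$ in a non-empty closed convex subset $C_\nu$ of a real Banach space $X_\nu$. Put
\[
C=\prod_{\nu\in\Lambda}C_\nu\quad\text{and}\quad C_{-\nu}=\prod_{\mu\neq\nu}C_\mu .
\]
Given constraint maps $K_\nu:C\rightrightarrows C_\nu$ and payoffs $u_\nu:C\to\mathbb R$, the generalized Nash equilibrium problem (GNEP) asks for $\bar x\in C$ such that each $\bar x_\nu$ maximizes $u_\nu(\cdot,\bar x_{-\nu})$ over $K_\nu(\bar x)$. Shafer--Sonnenschein \cite{shafer} replaced the payoffs by non-ordered preference maps $P_\nu:C\rightrightarrows C_\nu$. An equilibrium of the generalized game $\Gamma=(C_\nu,K_\nu,P_\nu)_{\nu\in\Lambda}$ is a point $\bar x\in C$ with
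\begin{equation}
\bar x_\nu\in K_\nu(\bar x)\quad\text{and}\quad P_\nu(\bar x)\cap K_\nu(\bar x)=\emptyset\qquad(\nu\in\Lambda).
\end{equation}

For continuous constraint maps, the standard existence theorems use a \emph{joint} continuity assumption, namely continuous payoffs in \cite{debreu} and open graphs in \cite{shafer}. One-variable assumptions suffice when the constraints are constant \cite{dasgupta} or have open lower sections \cite{yannelis}. More general results, such as \cite{he}, put their hypothesis on $P_\nu\cap K_\nu$, and so do not say when it follows from properties of $P_\nu$ and $K_\nu$.

Recently, Sultana--Valecha \cite{source} extended the variational approach of \cite{cotrina} to Banach spaces by using the mid-point continuity of Gorno--Rivello \cite{gorno}. They introduced two one-variable conditions, upper and lower mid-point continuity, and identified their conjunction with the joint condition \cite[Definition 3.1]{source}. Their construction of the principal operator uses the joint condition. It also requires preferences defined on the whole space, whereas their examples are defined on subsets. This suggests the following question. \emph{On which strategy sets do the upper and lower conditions alone guarantee an equilibrium?}

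The closest earlier work compares open sections with open graphs. For convex preferences on $\mathbb R^n_+$ these are equivalent, by Shafer \cite{shafer74} and Bergstrom--Parks--Rader \cite{bpr}; see also \cite{yamazaki,zhou}. Ghosh--Khan--Uyanik \cite{ghosh} showed that the equivalence fails on general convex subsets of $\mathbb R^n$. Polyhedrality appears in related continuity questions in \cite{gkr,uyanik}. These results do not answer our question, because a failure of joint continuity need not destroy equilibria.

We answer the question for all closed convex sets. Equilibria always exist if and only if every strategy set is polyhedral at each of its non-extreme points (Theorem \ref{main}). Thus planar sets, polyhedra and Hilbert balls qualify, while circular cylinders, the positive cone of $L^2[0,1]$ and all infinite dimensional compact convex sets do not. For sets with non-empty relative interior, the counterexamples can be given by concave payoffs. The main step is to construct a \emph{connected} chain of slices approaching any non-polyhedral point, along which a rival can move the player's constraint set.

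Two further results separate the existence problem from the usual comparison of continuity notions. Theorem \ref{joint} finds the strictly smaller class of sets on which the identification made in \cite{source} is valid. Theorem \ref{exotic} shows that our characterization becomes false if the mid-point conditions are replaced by open sections.

\section{Notations and Definitions}
Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$. Segments are written $[x,w]$, $]x,w]$ and $]x,w[$. For semi-continuity and closedness of multi-valued maps we follow \cite{aliprantis}. As in \cite[Theorem 5.4]{source}, we consider constraint maps $K_\nu$ which are closed and lower semi-continuous, have non-empty convex values, and have $K_\nu(C)$ relatively compact. We call them \emph{admissible}.

Throughout, $Z\subseteq X$ is non-empty, closed and convex, and $X_Z=\overline{\spn}(Z-Z)$. We call $Z$ \emph{solid} if it has non-empty interior in its closed affine hull. Every finite dimensional $Z$ is solid. For a convex set $S$ and $z\in S$, the cone of feasible directions and the normal cone are
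\[
D_S(z)=\bigcup_{t>0}t(S-z),\qquad N_S(z)=\{f\in X^*\mid f\le 0\text{ on }S-z\}.
\]
A cone $G$ is \emph{polyhedral} (generalized polyhedral in \cite{bonnans}) if
\[
G=\{v\in M\mid h_i(v)\le0,\ i=1,\dots,m\}
\]
for a closed subspace $M$, some $m\ge0$ and $h_i\in X^*$. Then $L=G\cap-G$ has finite codimension in $M$, and $G=L+G'$ for a finitely generated cone $G'$ in a complement of $L$ in $M$. In particular, $\spn G$ is closed and $G$ has interior points in it. The faces of $G$ are the sets $G\cap\ker h$ with $h\in N_G(0)$, and $L$ is one of them.

\begin{definition}
The set $Z$ is
\begin{itemize}
\item[-] \emph{polyhedral at} $z\in Z$ if $D_Z(z)$ is a polyhedral cone;
\item[-] \emph{mid-point polyhedral} if it is polyhedral at the mid-point of any two distinct points of $Z$, that is, at every non-extreme point;
\item[-] \emph{rotund} if $D_Z(z)=X_Z$ at every non-extreme point $z$.
\end{itemize}
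\end{definition}

\begin{proposition}\label{baire}
Let $G$ be a polyhedral cone and let $Q_1\subseteq Q_2\subseteq\cdots$ be closed convex sets. If every $v\in G$ has a positive multiple in $\bigcup_kQ_k$, then $G\cap\delta B_X\subseteq Q_k$ for some $k$ and $\delta>0$.
\end{proposition}
\begin{proof}
Write $G=L+G'$ as above. The integer multiples of the closed symmetric convex sets $S_k=L\cap Q_k\cap-Q_k$ cover $L$. By Baire's theorem, $S_k$ is a neighbourhood of $0$ in $L$ for large $k$. For large $k$, the set $Q_k$ also contains generators $d_1,\dots,d_l$ of $G'$, and $T=co\{0,d_1,\dots,d_l\}$ is a neighbourhood of $0$ in $G'$. Hence $\frac12(S_k+T)\subseteq Q_k$ is a neighbourhood of $0$ in $G$.
\end{proof}

Taking $Q_k=Z-z$, we see that a set which is polyhedral at $z$ coincides with $z+D_Z(z)$ near $z$. Such a set is therefore solid.

\begin{example}
The following sets are mid-point polyhedral: finite intersections of closed half-spaces, unit balls of strictly convex Banach spaces, the unit ball of $c_0$, a half-ball in $\mathbb R^3$, and every closed convex subset of $\mathbb R^2$. A circular cylinder or cone in $\mathbb R^3$ is not. Neither is any non-solid set, such as an infinite dimensional compact convex set or the box $\{0\le u\le1\}$ in $L^2[0,1]$.
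\end{example}

\section{Separate Mid-point Continuity for Preference Maps}
Let $Y$ be a metric space. By a \emph{preference map} on $Z$ we mean a convex valued map $P:Z\times Y\rightrightarrows Z$ with $x\notin P(x,y)$ for all $(x,y)$. In a game, $Z=C_\nu$ and $Y=C_{-\nu}$. We use the notions of \cite{gorno,source} in the relative topology of $Z$.

\begin{definition}
A preference map $P$ is called as follows if, for every $p=(x,y)$ and $w\in P(p)$, some $r\in\,]x,w]$ has the stated property:
\begin{itemize}
\item[-] \emph{lower mid-point continuous}: $P(p)$ is a neighbourhood of $r$ in $Z$;
\item[-] \emph{upper mid-point continuous}: $r\in P(p')$ for all $p'$ near $p$;
\item[-] \emph{mid-point continuous}: one neighbourhood of $r$ in $Z$ is contained in $P(p')$ for all $p'$ near $p$.
\end{itemize}
We call $P$ \emph{separately mid-point continuous} if it is both lower and upper mid-point continuous.
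\end{definition}

We say that $P$ has \emph{open sections} if its values and its lower sections $\{p\mid w\in P(p)\}$ are relatively open. Such a map is separately mid-point continuous. Define the \emph{shadow} of $P$ at $p=(x,y)$ by
\[
\hat P(p)=\{w\in Z\mid [x,w]\cap P(p)\ne\emptyset\}=Z\cap\big(x+[1,\infty)(P(p)-x)\big).
\]
It is again a preference map, and $P(p)\subseteq\hat P(p)$. Consider the condition
\begin{equation}\label{seg}
\begin{gathered}
\text{if }p_n=(x_n,y_n)\to p\text{ and }Z\ni w_n\to w\in P(p),\\
\text{then }[x_n,w_n]\cap P(p_n)\neq\emptyset\text{ for some }n.
\end{gathered}
\end{equation}

\begin{proposition}\label{shadow}
Mid-point continuity implies (\ref{seg}), and (\ref{seg}) implies that $\hat P$ has an open graph.
\end{proposition}
\begin{proof}
If $r=x+\theta(w-x)$ is given by mid-point continuity, then $x_n+\theta(w_n-x_n)\in P(p_n)$ for large $n$. This gives (\ref{seg}). If the graph of $\hat P$ is not open, there are $p_n\to p$ and $w_n\to w\in\hat P(p)$ with $[x_n,w_n]\cap P(p_n)=\emptyset$ for all $n$. Choose $\theta\in(0,1]$ with $x+\theta(w-x)\in P(p)$. The points $x_n+\theta(w_n-x_n)$ then violate (\ref{seg}).
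\end{proof}

The upper and lower conditions may select unrelated points of a segment. The next result finds one point which works for all directions.

\begin{proposition}\label{absorb}
Let $P$ be a separately mid-point continuous preference map, $p=(x,y)$ and $w\in P(p)$. Put
\[
R=\{u\in Z\mid u\in P(p')\text{ for all $p'$ in some neighbourhood of }p\}.
\]
Then $R$ is convex, and $D_R(r)=D_Z(r)$ for some $r\in R\,\cap\,]x,w[$.
\end{proposition}
\begin{proof}
Clearly $R$ is a convex subset of $P(p)$. Assume $x=0$. The upper condition gives $r_1\in R\,\cap\,]0,w]$. The lower condition, applied to $r_1$, gives a point of $]0,r_1]$ which is interior to $P(p)$ in $Z$. Moving it slightly towards $0$, we get such a point $v\in\,]0,r_1[$. The upper condition gives $r_2\in R\,\cap\,]0,v]$. Put $r=(r_1+r_2)/2$. Since $r_1\ne r_2$, the convex cone $D_R(r)$ contains $\mathbb Rw$.

Let $u\in Z$. For small $\epsilon>0$ we have $v+\epsilon(u-v)\in P(p)$, so $\tau(v+\epsilon(u-v))\in R$ for some $\tau>0$. The vector $\tau(v+\epsilon(u-v))-r\in D_R(r)$ differs from $\tau\epsilon(u-r)$ by a multiple of $w$. Hence $u-r\in D_R(r)$.
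\end{proof}

\begin{proposition}\label{suff}
If $Z$ is mid-point polyhedral, then every separately mid-point continuous preference map on $Z$ satisfies (\ref{seg}).
\end{proposition}
\begin{proof}
Let $p_n,w_n$ be as in (\ref{seg}), and write $P_n=P(p_n)$. Take $r=x+\theta(w-x)$, $0<\theta<1$, from Proposition \ref{absorb}, and put $r_n=x_n+\theta(w_n-x_n)$. Translate so that $r=0$. Then $r_n\to0$ and
\[
Z\subseteq D_Z(0)=\{v\in X_Z\mid h_i(v)\le0,\ i=1,\dots,m\}.
\]
Pass to a subsequence on which $I=\{i\mid h_i(r_n)=0\}$ is constant. Let
\[
M=\{v\in X_Z\mid h_i(v)=0\text{ for }i\in I\},\qquad G=D_Z(0)\cap M .
\]
Then $r_n$ is interior to $G$ in $M$. Moreover $x_n\in M$, because $h_i\le0$ at $x_n$ and $w_n$.

By Proposition \ref{absorb}, the sets $Q_k=\bigcap_{n\ge k}\overline{P_n\cap M}$ satisfy the hypothesis of Proposition \ref{baire}. Hence, for some $\delta>0$ and all large $n$,
\begin{equation}\label{inclosure}
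G\cap\delta B_X\subseteq\overline{P_n\cap M}\subseteq Z\cap M .
\end{equation}
In particular, the interior of $Z\cap M$ in $M$ is non-empty, and so it is dense in $Z\cap M$.

For large $n$ we have $0\in P_n$. The lower condition at $p_n$ shows that $P_n$ is a neighbourhood in $Z$ of a point of $]x_n,0]\subseteq Z\cap M$. Therefore the convex set $P_n\cap M$ has non-empty interior in $M$, and so it contains the interior of its closure. By (\ref{inclosure}), $r_n\in P_n$ for all large $n$.
\end{proof}

\section{Normal Cones and Chains of Slices}
In this section we construct the objects which will produce games without equilibrium.

\begin{definition}
A \emph{chain} at $z\in Z$ is a sequence $(z_n,f_n)\in Z\times X^*$ with $z_n\to z$,
\[
f_n(z_n-z)\ge1,\qquad f_n(z_{n+1}-z)\ge1,
\]
and $\sup_nf_n(w-z)<\infty$ for every $w\in Z$. The chain is \emph{vanishing} if $\limsup_nf_n(w-z)\le0$ for every $w\in Z$.
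\end{definition}

We begin with a classical fact (see \cite{klee,waksman}), whose proof we include for completeness.

\begin{proposition}\label{kleecone}
Let $W\subseteq\mathbb R^d$ be a closed convex cone such that $W+\mathbb Rh$ is closed for every $h\in W$. Then $W$ is polyhedral.
\end{proposition}
\begin{proof}
We use induction on $d$. If $W$ contains a line, factor it out and apply the induction hypothesis. Otherwise, let $0\neq h\in W$. The cone $D_W(h)=W+\mathbb Rh$ contains a line. It also satisfies the hypothesis, since $W+\mathbb Rh+\mathbb Rk=W+\mathbb R(h+k)$ for $k\in W$. So it is polyhedral, and $W$ coincides with $h+D_W(h)$ near $h$. Consequently, the extreme points of a compact base of $W$ have no accumulation point, and there are finitely many of them.
\end{proof}

We also need the following theorem of Simons \cite{simons}. Let $(b_n)$ be a uniformly bounded sequence of real functions on a set $\Delta$, and let $V\subseteq\Delta$. If every infinite convex combination of the $b_n$ attains its supremum over $\Delta$ at a point of $V$, then
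\begin{equation}\label{sim}
\sup_{w\in\Delta}\limsup_nb_n(w)=\sup_{v\in V}\limsup_nb_n(v).
\end{equation}

The next observation will be used twice. Let $b_n$ be affine functions on a convex set $S$, with $|b_n|\le1$, $\sup_Sb_n=1$ and $b_n\to0$ pointwise. Choose $w_n\in S$ with $b_n(w_n)\ge3/4$, and pass to a subsequence with $|b_{n+1}(w_n)|\le1/8$. Then $v_1=w_1$ and $v_{n+1}=(2w_n+w_{n+1})/3$ are points of $S$ satisfying
\begin{equation}\label{link}
b_n(v_n)\ge1/6\quad\text{and}\quad b_n(v_{n+1})\ge1/6 .
\end{equation}

For a compact convex set $\Delta$, let $A(\Delta)$ be the Banach space of continuous affine functions on $\Delta$ with the supremum norm. The use of a countable boundary in the next proof is inspired by Fonf's work on polyhedral Banach spaces \cite{fonf}.

\begin{proposition}\label{compact}
Let $\Delta$ be a non-empty metrizable compact convex subset of a Hausdorff locally convex space. If $\Delta$ is not a polytope, there are $a_n\in A(\Delta)$ and $v_n\in\Delta$ such that
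\begin{equation}\label{slices}
\begin{gathered}
a_n(v_n)>0\text{ and }a_n(v_{n+1})>0\text{ for all }n,\\
\text{and at each point only finitely many $a_n$ are positive.}
\end{gathered}
\end{equation}
\end{proposition}
\begin{proof}
Suppose there are no such sequences. Write $A=A(\Delta)$, which is separable. Let $A_+$ be its cone of non-negative functions, and put $F_h=h^{-1}(0)$ for $h\in A_+$. We claim that
\begin{equation}\label{sharp}
h\in A_+,\ g\in A,\ g\le0\text{ on }F_h\quad\Longrightarrow\quad g\le nh\text{ for some }n.
\end{equation}
Otherwise, put $a_n=g-nh$ and choose $v_n$ with $a_n(v_n)>0$. As $a_n\ge a_{n+1}$, these would satisfy (\ref{slices}).

If $\Delta$ is finite dimensional, (\ref{sharp}) shows that $A_++\mathbb Rh=\{a\in A\mid a\ge0\text{ on }F_h\}$ is closed for every $h\in A_+$. By Proposition \ref{kleecone}, $A_+$ is finitely generated. Hence $\Delta$ is a polytope, a contradiction. So $\Delta$ and $A$ are infinite dimensional. Let $V$ be the set of points $v$ such that $\{v\}=F_h$ for some $h\in A_+$.

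\emph{Every $a\in A$ attains its maximum on $V$.} Let $(c_k)$ be dense in $A$, and put $h_0=\max a-a$. Given $h_{k-1}\in A_+$ with $F_{h_{k-1}}\ne\emptyset$, let $m_k$ be the minimum of $c_k$ on $F_{h_{k-1}}$. By (\ref{sharp}), $m_k-c_k\le nh_{k-1}$ for some $n$. Then
\[
h_k=c_k-m_k+(n+1)h_{k-1}\ge h_{k-1},\qquad F_{h_k}=F_{h_{k-1}}\cap\{c_k=m_k\}\neq\emptyset .
\]
The set $\bigcap_kF_{h_k}$ is non-empty by compactness. It is a single point, because every $c_k$ is constant on it. It is also the zero set of $\sum_k2^{-k}h_k/(1+\|h_k\|)$. So this point belongs to $V$ and maximizes $a$.

\emph{The set $V$ is countable.} Let $F_h=\{v\}$. By (\ref{sharp}), the functionals
\[
a\mapsto\frac{a(w)-a(v)}{h(w)}\qquad(w\in\Delta\setminus\{v\})
\]
are pointwise bounded on $A$. Hence their norms are bounded by some $c>0$. If $\|a\|<1/c$, then $v$ is the only minimizer of $h+a$. Distinct points of $V$ thus give disjoint open balls in the separable space $A$.

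Enumerate $V$. Since $A$ is infinite dimensional, there are $b_n\in A$ vanishing at the first $n$ points of $V$, with $\|b_n\|=\max b_n=1$. Applying (\ref{sim}) to $(b_n)$ and $(-b_n)$, we get $b_n\to0$ pointwise on $\Delta$. Along a subsequence we have (\ref{link}). Then $a_n=b_n-1/7$ satisfies (\ref{slices}), a contradiction.
\end{proof}

\begin{proposition}\label{chain}
If $Z$ is not polyhedral at $z\in Z$, then there is a chain at $z$. If in addition $Z$ is solid, there is a vanishing chain at $z$.
\end{proposition}
\begin{proof}
By translation and the Hahn--Banach theorem, we may assume $z=0$ and $X=X_Z$. Write $D=D_Z(0)$ and $\mathcal N=N_Z(0)$.

Observe first that if $a_n\in X^*$ and $v_n\in D$ satisfy (\ref{slices}) on $D$, then there is a vanishing chain. Indeed, take for $z_n$ a sufficiently small positive multiple of $v_n$, and then take for $f_n$ a sufficiently large multiple of $a_n$.

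\emph{Case 1: $\mathcal N$ is not finitely generated.} Choose linearly independent unit vectors $h_k\in-\mathcal N$. We take a basis of $\spn\mathcal N$ if this space is finite dimensional, and an infinite sequence otherwise. Put
\[
h=\sum_k2^{-k}h_k,\qquad\Omega=\{w\in D\mid h(w)=1\},\qquad Tw=(h_k(w))_k .
\]
Since $D$ spans a dense subspace, $\Omega\ne\emptyset$. The closure $\Delta$ of $T(\Omega)$ in $\prod_k[0,2^k]$ is compact, convex and metrizable.

Let $A_0=\spn\{h,h_1,h_2,\dots\}$. Its elements vanish on $D\cap\ker h$, so their signs on $D$ are determined by their signs on $\Omega$. Let $h$ correspond to the constant $1$ and $h_k$ to the $k$-th coordinate. This identifies $A_0$ with the space of those affine functions on $\Delta$ which are linear combinations of $1$ and the coordinates. This space is dense in $A(\Delta)$ \cite[Proposition 4.5]{phelps}.

If there are infinitely many $h_k$, then $A(\Delta)$ is infinite dimensional. Otherwise $A(\Delta)=\spn\mathcal N$, and its non-negative cone $-\mathcal N$ is not finitely generated. In both cases $\Delta$ is not a polytope. Take $a_n,v_n$ from Proposition \ref{compact}. Replace each $a_n$ by a slightly smaller function from $A_0$, and then each $v_n$ by a nearby point of $T(\Omega)$. This preserves (\ref{slices}). Lifting the $v_n$ to $\Omega$, we obtain (\ref{slices}) on $D$, and hence a vanishing chain.

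\emph{Case 2: $\mathcal N$ is finitely generated.} Then $\overline D$ is polyhedral by the bipolar theorem, so there is $v\in\overline D\setminus D$. Since $v/n\notin Z$, there is $g_n\in X^*$ with $g_n\le1$ on $Z$ and $g_n(v)>n$. Choose $v_n\in D\cap(v+B_X)$ so close to $v$ that $g_n>n$ on $[v_n,v_{n+1}]$ for every $n$.

Let $\gamma:[1,\infty)\to D$ be the polygonal path with $\gamma(n)=v_n$, and let $\mu$ be the Minkowski functional of $Z$. On $[v_n,v_{n+1}]$, the function $\mu$ is finite, convex and lower semi-continuous, hence continuous. Also $\mu\ge g_n>n$ there. Therefore $\zeta=\gamma/\mu(\gamma)$ is a continuous path in $Z$ which tends to $0$, and $2\zeta(t)\notin Z$ for all $t$.

As $Z$ is closed, we can choose $t_j\uparrow\infty$ such that, with $z_j=\zeta(t_j)$, every segment $[2z_j,2z_{j+1}]$ misses $Z$. Separation gives $f_j\in X^*$ with $f_j\le2$ on $Z$ and $f_j>2$ on this segment. Then $(z_j,f_j)$ is a chain.

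\emph{A vanishing chain in Case 2, when $Z$ is solid.} Suppose first that $D\cap\ker h$ is not dense in $\overline D\cap\ker h$ for some $h\in\mathcal N$. Then some $g\in X^*$ is non-positive on the first cone and positive at a point of the second. Put $a_n=g+nh$, and choose $v_n\in D$ near that point with $a_n(v_n)>0$. Since $a_n\ge a_{n+1}$ on $D$, we obtain (\ref{slices}) on $D$.

We may therefore assume that $D$ meets every face of $\overline D$ in a dense subset of that face. Write $L=\overline D\cap-\overline D=\overline D\cap\ker h$ with $h\in\mathcal N$. We claim that $L\not\subseteq D$. Otherwise $D=D+L$, and we can work in the finite dimensional space $X/L$. There a dense convex subset of a face contains its relative interior, which would give $D=\overline D$.

Take a unit vector $v\in L\setminus D$. Separating $v/n^2$ from $Z\cap L$, we get norm one functionals $b_n\in L^*$ with $b_n\le n^{-2}$ on $Z\cap L$. Then $\limsup_nb_n\le0$ on the dense subset $D\cap L$ of $L$. Hence $b_n\to0$ pointwise on $L$. Passing to a subsequence preserves the bound $n^{-2}$, so we may assume (\ref{link}) with $v_n\in L\cap B_X$. Extend $b_n$ to $X$ by composing it with a fixed bounded projection onto $L$.

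Choose $q$ and $\rho,\delta>0$ with $q+\rho B_X\subseteq Z$ and $\delta|h(q)|\le\rho/24$. For large $n$ we have $|b_n(q)|\le\rho/24$. For these $n$, put
\[
z_n=\frac{q+\rho v_n}{n}\in Z,\qquad f_n=\frac{12(n+1)}{\rho}\,(b_n+\delta h).
\]
Then $z_n\to0$, $f_n(z_n)\ge1$ and $f_n(z_{n+1})\ge1$. If $w\in Z\cap L$, then $f_n(w)\le12(n+1)/(\rho n^2)$. If $w\in Z\setminus L$, then $h(w)<0$ and $f_n(w)\to-\infty$. So we have a vanishing chain.
\end{proof}

\section{Existence Results}
\subsection{Characterization of the Strategy Sets}
The next proof is the argument of Shafer--Sonnenschein \cite{shafer}, applied to the shadows.

\begin{proposition}\label{exist}
If each $K_\nu$ is admissible and each $P_\nu$ is a preference map satisfying (\ref{seg}), then $\Gamma$ has an equilibrium.
\end{proposition}
\begin{proof}
The sets $E_\nu=\overline{co}\,K_\nu(C)$ and $E=\prod_\nu E_\nu$ are compact and convex. Let $d_\nu(x,w)$ be the distance from $(x,w)$ to the complement of the graph of $\hat P_\nu$ in $C\times C_\nu$. By Proposition \ref{shadow}, $d_\nu(x,w)>0$ exactly when $w\in\hat P_\nu(x)$.

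For $x\in E$, let $M_\nu(x)$ be the set of maximizers of $d_\nu(x,\cdot)$ over $K_\nu(x)$. By Berge's theorem, $M_\nu$ is upper semi-continuous with non-empty compact values, and hence so is $\overline{co}\,M_\nu$. The Kakutani--Fan--Glicksberg theorem gives $\bar x\in E$ with $\bar x_\nu\in\overline{co}\,M_\nu(\bar x)\subseteq K_\nu(\bar x)$ for all $\nu$ (see \cite[Chapter 17]{aliprantis} for these results).

Suppose $P_\nu(\bar x)\cap K_\nu(\bar x)\neq\emptyset$. Then the compact set $M_\nu(\bar x)$ lies in the relatively open set $\hat P_\nu(\bar x)$. Cover it by finitely many closed balls whose intersections with $E_\nu$ lie in $\hat P_\nu(\bar x)$. The convex hull of these intersections is compact and lies in $\hat P_\nu(\bar x)$. Hence $\bar x_\nu\in\hat P_\nu(\bar x)$, which is impossible.
\end{proof}

\begin{theorem}\label{main}
Let $N\ge2$, and let each $C_\nu$ be a closed convex subset of a Banach space with at least two points. The following are equivalent:
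\begin{itemize}
\item[(a)] every $C_\nu$ is mid-point polyhedral;
\item[(b)] every generalized game on these sets with admissible constraint maps and separately mid-point continuous preference maps has an equilibrium.
\end{itemize}
They imply the following statement, and are equivalent to it if every $C_\nu$ is solid:
\begin{itemize}
\item[(c)] every GNEP on these sets with admissible constraint maps has an equilibrium, provided that each $u_\nu$ is upper semi-continuous on $C$, concave and continuous in $x_\nu$, and continuous in $x_{-\nu}$.
\end{itemize}
\end{theorem}
\begin{proof}
Propositions \ref{suff} and \ref{exist} give (a)$\Rightarrow$(b). For payoffs as in (c), the sets $P_\nu(x)=\{w\in C_\nu\mid u_\nu(w,x_{-\nu})>u_\nu(x)\}$ define preference maps with open sections. Hence (b)$\Rightarrow$(c).

Suppose (a) fails. We may assume that $Z=C_1$ is not polyhedral at $0$, and that $\pm e\in Z$ for some $e\ne0$. Fix $e^*\in X_1^*$ with $e^*(e)=1$, and take a chain $(z_n,f_n)$ at $0$ from Proposition \ref{chain}.

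\emph{The constraints and the rivals.} Join $(z_n,f_n)$ linearly to $(z_{n+1},f_n)$, and then to $(z_{n+1},f_{n+1})$. This gives a norm continuous path $(z_s,f_s)$, $s\in(0,1]$, where $s\downarrow0$ corresponds to $n\to\infty$. It satisfies
\begin{equation}\label{path}
\lim_{s\downarrow0}z_s=0,\qquad f_s(z_s)\ge1,\qquad\sup_sf_s(w)<\infty\quad(w\in Z).
\end{equation}
By discarding initial terms of the chain, we may assume that a bound on $(z_s,f_s)$ which holds for all small $s$ holds on $(0,1]$. In particular, we assume $|e^*(z_s)|\le1/2$. Put $z_s=0$ and $f_s=0$ for $s\in[-1,0]$.

Choose a segment $J\subseteq C_2$ and a continuous affine function $\ell$ on $X_2$ with $\ell(J)=[-1,1]$. The data of player 1 will depend on the rivals only through $s=\max\{-1,\min\{1,\ell(x_2)\}\}$. Define
\[
K_1(s)=\Big\{\frac{z_s+\lambda e}2\ \Big|\ -1\le\lambda\le1\Big\},\qquad K_2\equiv J,\qquad u_2=\ell(x_2)\,e^*(x_1).
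\]
The other players have constant payoffs and constant one-point constraint sets. All these constraint maps are admissible. There is no equilibrium if player 1 has the following property:
\begin{equation}\label{flip}
\begin{gathered}
\text{the only maximal element of $K_1(s)$ has}\\
\lambda=1\text{ when }s\le0,\quad\text{and}\quad\lambda=-1\text{ when }s>0 .
\end{gathered}
\end{equation}
Indeed, at an equilibrium with $s\le0$ we would have $e^*(x_1)=1/2$, which forces $s=1$. At one with $s>0$ we would have $e^*(x_1)\le-1/4$, which forces $s=-1$. Below we write $x$ for $x_1$.

\emph{Failure of (b).} For $s>0$, put $g_s=e^*+8(f_s-f_s(e)e^*)$. By (\ref{path}), $f_s(e)$ is bounded. So we may assume
\[
g_s(e)=1,\qquad g_s(z_s)\ge7,\qquad\sup_sg_s(w)<\infty\quad(w\in Z).
\]
Thus $g_s\ge3$ on $K_1(s)$, while $g_s\le1/2$ on $K_1(0)$. Put
\[
d(x,s)=(\|g_s\|+1/s)\dist(x,K_1(s))\text{ for }s>0,\qquad d(x,s)=\infty\text{ for }s\le0 .
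\]
Let $P_1(x,s)$ be the set of $w\in Z$ satisfying both of the following:
\begin{itemize}
\item[(i)] if $d(x,s)\le1$, then $g_s(w)<g_s(x)$;
\item[(ii)] if $d(x,s)\ge1$, then $e^*(w)>e^*(x)$.
\end{itemize}
At least one inequality is always imposed. Hence $P_1$ is a preference map with relatively open values, and so it is lower mid-point continuous. For $x\in K_1(s)$, only (i) is imposed when $s>0$, and only (ii) when $s\le0$. This gives (\ref{flip}).

It remains to check the upper condition. Let $w\in P_1(x,s)$. The set $\{d\ge1\}$ is closed. On $\{d\le1\}$ we have $\dist(x,K_1(s))\le s$, so the closure of this set is contained in $\{d\le1\}\cup(K_1(0)\times\{0\})$. If $(x,s)\notin K_1(0)\times\{0\}$, every inequality imposed sufficiently near $(x,s)$ is therefore imposed at $(x,s)$. By continuity, $w\in P_1(x',s')$ for all $(x',s')$ near $(x,s)$.

Now let $s=0$ and $x\in K_1(0)$. For small $\tau>0$, the point $r=x+\tau(w-x)$ satisfies $g_{s'}(r)<2$ for all $s'>0$. On the other hand, $d(x',s')\le1$ implies $g_{s'}(x')\ge2$. So $r$ satisfies (i) at every $(x',s')$. It satisfies (ii) for $x'$ near $x$, since $e^*(r)>e^*(x)$. Thus $P_1$ is separately mid-point continuous, and (b) fails.

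\emph{Failure of (c) when $Z$ is solid.} Take the chain to be vanishing. Then $f_s(w)^+\to0$ as $s\to0$ for every $w\in Z$. In particular $f_s(e)\to0$, so we may assume $|f_s(e)|\le1/16$. Define
\begin{equation}\label{payoff}
u_1(x,s)=\min\{e^*(x),\ 1-e^*(x)-8f_s(x)^+\}.
\end{equation}
This function is concave and continuous in $x$, and continuous in $s$. It is jointly continuous where $s\neq0$, and $u_1(x,s)\le u_1(x,0)$. Hence it is upper semi-continuous.

Let $x=(z_s+\lambda e)/2\in K_1(s)$. If $s\le0$, then $u_1=\lambda/2$. If $s>0$, then $f_s(x)\ge15/32$ and $|e^*(x)|\le3/4$. So the second entry in (\ref{payoff}) is the smaller one, and its slope in $\lambda$ is $-\frac12-4f_s(e)<0$. Thus (\ref{flip}) holds, and (c) fails.
\end{proof}

\begin{remark}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold for every $N\ge1$, and with quasi-concave payoffs. In the counterexamples, each constraint map depends only on the strategies of the rivals.
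\end{remark}

\begin{example}
Let $C_1=\{(a,b,c)\mid a^2\le b\le1,\ |c|\le1\}$ and $K_2\equiv C_2=[-1,1]$, with $u_2=sc$. Put $f_s=2a/s-b/s^2$ for $s>0$ and $f_s=0$ for $s\le0$. Define
\[
u_1=\min\{c,\,1-c-8f_s^+\},\qquad K_1(s)=\big\{\tfrac12(s^+,(s^+)^2,\lambda)\mid|\lambda|\le1\big\}.
\]
This is an instance of (\ref{payoff}), so it has no equilibrium. Here $C_1$ is the product of a planar set and an interval, both of which are mid-point polyhedral. Thus the existence property can be lost when two players are merged into one.
\end{example}

\subsection{Comparison with Joint Continuity and Open Sections}
\begin{theorem}\label{joint}
Every separately mid-point continuous preference map on $Z$ is mid-point continuous if and only if $Z$ is rotund, or $Z$ is finite dimensional and mid-point polyhedral.
\end{theorem}
\begin{proof}
For sufficiency, let $w\in P(p)$, and take $R$ and $r$ from Proposition \ref{absorb}. If $Z$ is rotund, then $G=M=X_Z$ in the proof of Proposition \ref{suff}, and $x_n\in M$ automatically. That proof then gives $r_n\in P(p_n)$ for large $n$, for arbitrary sequences $p_n\to p$ and $Z\ni r_n\to r$. This is mid-point continuity.

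If $Z$ is finite dimensional and mid-point polyhedral, then $D_Z(r)$ has generators $d_1,\dots,d_l$ with $r+d_j\in R$. The set $r+co\{0,d_1,\dots,d_l\}$ is a neighbourhood of $r$ in $Z$, and it lies in $P(p')$ for all $p'$ near $p$.

For necessity, suppose first that $Z$ is not mid-point polyhedral. The map $P_1$ constructed in Theorem \ref{main}, with $N=2$ and $C_2=[-1,1]$, is then not mid-point continuous, by Propositions \ref{shadow} and \ref{exist}.

Suppose next that $Z$ is mid-point polyhedral, infinite dimensional and not rotund. After a translation, $\pm e\in Z$ for some $e\ne0$, and $D=D_Z(0)\neq X_Z$. Choose $h\in N_Z(0)$ and $q\in Z$ with $h(q)<0$. The space $H=X_Z\cap\ker h$ contains the infinite dimensional space $L=D\cap-D$, and $e\in L$. Take a Hamel basis of $H$ containing distinct vectors $l_1,l_2,\dots\in L$. Let $H_n$ be the span of this basis with $l_n,l_{n+1},\dots$ removed. Then $H_n$ increases to $H$, and $l_n\notin H_n$.

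Let $V\ni0$ and $W\ni e$ be disjoint relatively open convex subsets of $Z$. Put $x_n=e+(q-e)/n$, for $n$ so large that $x_n\in W$. Define
\[
P(x)=\begin{cases}V\setminus(H\setminus H_n),&\text{if }x=x_n,\\ V,&\text{for all other }x\in W,\\ \emptyset,&\text{if }x\notin W.\end{cases}
\]
The values are convex because $Z\cap H$ is a face of $Z$. Each lower section is empty or is $W$ with finitely many points removed, so the upper condition holds. The lower condition needs checking only at $x_n$. There, for $w\in P(x_n)$, the points of $]x_n,w[$ near $w$ lie in the relatively open set $V\setminus H\subseteq P(x_n)$.

Finally, $0\in P(e)$. For $r\in\,]e,0]$, the points $r+\epsilon l_n$ lie in $Z\cap H$ for all small $\epsilon>0$, and at most one of them lies in $H_n$. Hence no $P(x_n)$ is a neighbourhood of $r$ in $Z$, and $P$ is not mid-point continuous.
\end{proof}

\begin{remark}
The whole space is rotund. Hence the identification in \cite[Definition 3.1]{source} is valid for the convex valued maps to which \cite[Proposition 4.4]{source} is applied. It fails on a closed half-space of an infinite dimensional Banach space, although Theorem \ref{main} still gives equilibria there.
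\end{remark}

Our last result shows that solidity cannot be dropped from (c)$\Rightarrow$(a). Let $X$ be the Hilbert space of real sequences with $\|w\|^2=\sum_{k\ge1}4^{-k}w_k^2<\infty$, and put
\begin{equation}\label{ball}
\rho(w)=1-\|w\|^2,\qquad Z=\{w\in\ell^\infty\mid\|w\|_\infty\le\rho(w)\}.
\end{equation}
On bounded subsets of $\ell^\infty$, convergence in $X$ is coordinatewise convergence. Hence $Z$ is a compact convex subset of $X$.

\begin{theorem}\label{exotic}
The set $Z$ in (\ref{ball}) is not mid-point polyhedral. Nevertheless, if each $C_\nu$ is either $Z$ or mid-point polyhedral, then every generalized game with admissible constraint maps and preference maps having open sections has an equilibrium.
\end{theorem}
\begin{proof}
The point $0$ is not extreme, and $D_Z(0)=\ell^\infty$ is not closed in $X$. This proves the first assertion. By Propositions \ref{suff} and \ref{exist}, it remains to prove (\ref{seg}) for a preference map $P$ on $Z$ with open sections.

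Suppose that $p_n,w_n$ violate (\ref{seg}), and write $P_n=P(p_n)$. Choose $\theta\in(0,1)$ with $r=x+\theta(w-x)\in P(p)$. Then $r_n=x_n+\theta(w_n-x_n)\notin P_n$ and $r_n\to r$. Moreover,
\[
\rho(r_n)-\|r_n\|_\infty\ge\theta(1-\theta)\|x_n-w_n\|^2,
\]
and likewise for $r$. Discarding finitely many terms, we may assume that all these differences are at least $3c$ for some $c>0$.

Let $V$ be an open ball of $X$ about $r$ such that $V\cap Z\subseteq P(p)$ and $\rho$ varies by less than $c$ on $V$. We may assume that $r_n\in V$ and $r\in P_n$ for all $n$. Put
\[
\beta=c+\sup_n\max\{\|r\|_\infty,\|r_n\|_\infty\},\qquad S=\{u\in V\mid\|u\|_\infty\le\beta\}.
\]
Since $\beta<\rho$ on $V$, we have $S\subseteq V\cap Z\subseteq P(p)$.

The set $P_n$ contains a $\|\cdot\|_\infty$-ball about $r$. So there is $0\ne\phi_n\in(\ell^\infty)^*$ with $\phi_n\le\phi_n(r_n)$ on $P_n$. Write $\phi_n=f_n+\mu_n$, where $f_n\in\ell^1$ and $\mu_n$ vanishes on $c_0$. Let $u\in S\cap P_n$ and $\|\xi\|_\infty\le c$. The vector which agrees with $u$ in the first $m$ coordinates, and with $r_n+\xi$ afterwards, belongs to $S\cap P_n$ for large $m$. Letting $m\to\infty$ and optimizing over $\xi$, we get
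\[
f_n(u-r_n)\le-c\|\mu_n\|\qquad(u\in S\cap P_n).
\]
Taking $u=r$ shows that $f_n\ne0$, so we may normalize $\|f_n\|_1=1$. As the lower sections are open, every $u\in S$ lies in $P_n$ for large $n$. Hence
\begin{equation}\label{hump}
\limsup_nf_n(u-r_n)\le0\qquad(u\in S).
\end{equation}

We finish with the gliding hump argument from the proof of Schur's theorem on $\ell^1$. Along a subsequence, $f_n$ converges coordinatewise to some $f\in\ell^1$, and $\|f_n-f-t_n\|_1\to0$, where the $t_n$ are supported on successive disjoint finite intervals $I_n$. Then $\|t_n\|_1\to1-\|f\|_1$.

Choose $\eta\in(0,c)$ with $u=r+\eta\sgn f\in V$. Let $u^m$ agree with $r_n+\eta\sgn t_n$ on $I_n$ for all $n\ge m$, and with $u$ elsewhere. Then $\|u^m\|_\infty\le\beta$ and $u^m\to u$ in $X$, so $u^m\in S$ for large $m$. However,
\[
\lim_nf_n(u^m-r_n)=f(u^m-r)+\eta(1-\|f\|_1),
\]
and the right side tends to $\eta>0$ as $m\to\infty$. This contradicts (\ref{hump}).
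\end{proof}

\begin{remark}
Theorem \ref{main} characterizes (b) for all closed convex sets, and (c) for all solid ones. We have not determined which non-solid sets satisfy (c). Theorem \ref{exotic} shows that some do.
\end{remark}

\end{document}
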